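# Homology Traps: The Worst-Case Price of a Topological Exploration Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration bonus that spends a bounded budget on each object can still take over a run, if spending it uncovers new objects. We show that this happens to TopoExplore (Carlson, 2026), which adds to Go-Explore a bonus on the holes of its archive. We use that paper's grid model, with restored states and uniformly random rollouts. At the published rollout length, gate budget and weight schedule, there is an unbounded world with a goal $d$ steps from the start that Go-Explore reaches in $O(d^3)$ expected iterations and that TopoExplore, with probability $1-e^{-\Omega(d)}$, **never reaches**.

For the same rollout length and gate budget, we give matching worst-case bounds for every positive nondecreasing weight $w(n)$, where $n$ is the archive size. The method finds every goal almost surely if and only if $\int^\infty dn/(\sqrt n\,w(n))=\infty$. The weight $n^\theta$ costs $\Theta(d^{(3-2\theta)/(1-2\theta)})$ iterations for $0\le\theta<1/2$. Any adaptive weight that guarantees the holes a constant share of selections costs $e^{\Omega(d)}$. For sufficiently long rollouts, these lower bounds also hold with an oracle that knows every entrance. Stopping bonus rollouts at the outer boundary of the archive restores $O(d^3)$ for every weight.

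## 1 Introduction

Go-Explore (Ecoffet et al., 2019; 2021) made progress on the hardest Atari games by storing the states it had reached and restarting random rollouts from them. Its scores have a positive floor and, on a grid, a finite ceiling. Every stored state therefore keeps being tried, but an important one gets a vanishing fraction of the attention as the archive grows.

TopoExplore (Carlson, 2026) removes the ceiling for states that border a hole, meaning an unvisited region that the archive surrounds. The weight of this bonus grows linearly with the archive. The paper's main guarantee is that, once only some enclosed chambers are left, the time to enter them does not depend on the number $m$ of cells already explored. Two further statements suggest that little is risked in exchange: each hole absorbs a bounded number of bonus selections, and every cell is still reached almost surely.

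We ask how strong such a bonus can be before it damages the search. The rollouts spent on one hole can enclose its neighbours. In a regular field of obstacles this sustains a front of order $\sqrt n$ funded holes around an archive of $n$ cells. A cell away from the front is then selected at iteration $t$ with probability $O(t^{-3/2})$, which is summable.

**Primary contributions.** The lower bounds assume either the model-free gate with rollout length at least 100 and gate budget at least 8 (the published values), or the oracle gate with sufficiently long rollouts.

1. **A world in which TopoExplore misses a nearby goal forever.** This refutes the completeness lemma of Carlson (2026, Lemma 7) for the default schedule. In a finite version with at most $N$ free cells, $N\ge d^2$, TopoExplore needs $\Omega(dN)$ iterations, against $O(d^3)$ for Go-Explore (Theorem 2).
2. **The worst case of every nondecreasing schedule.** Our upper and lower bounds agree up to constants (Theorem 1) and place the completeness threshold at weight about $\sqrt n$. No complete schedule of this kind can make the time to enter a last chamber $o(\sqrt m/\log^2 m)$.
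3. **An exponential lower bound for adaptive weights, and a repair.** The constant-share hypothesis behind the $m$-independent guarantee itself forces exponential worst-case time (Theorem 3). A change to the rollouts keeps that guarantee and avoids the cost (Theorem 4).

## 2 Background and Related Work

**Archives and bonuses.** The closest work, and the only analysis of TopoExplore we know, is Carlson (2026). The model, both gates, and the splitting of a score into a base entry and a bonus entry come from there. Its separation theorem starts from an almost fully explored world, whereas we start from one cell. Curiosity bonuses are known to be captured by a source of noise (Burda et al., 2019). Our worlds are deterministic, and each distracting object is retired as designed.

**Probabilistic completeness.** Sampling-based planners are routinely tested on whether they eventually find every reachable goal. Kleinbort et al. (2018) prove this for versions of RRT, Kunz and Stilman (2014) disprove it for another, and Morere et al. (2020) bring such guarantees to reinforcement learning. The failure found by Kunz and Stilman comes from restricting how a node is extended. In ours, every stored cell and every action sequence keeps positive probability at every iteration.

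**Random growth.** Go-Explore is a relative of the Eden–Richardson growth model (Richardson, 1973). Manin et al. (2020) and Damron et al. (2022) study the holes of such clusters, in models where holes do not change the growth rates.

**Techniques.** We use the exponential embedding of Athreya and Karlin (1968). That explosion in this embedding starves a competitor is Rubin's argument (see Davis, 1990). Our traps use the contour argument of Peierls (1936), and the comparison of short walks with percolation is familiar from the frog model (Alves et al., 2002). The upper bound combines standard path counting with a merging argument modelled on union by size.

## 3 Method

**Setup.** Each iteration selects a cell of the archive $A$ in proportion to its score, restores it, takes $L$ random actions and archives the cells visited. A cell has a base score in $[1,s_{\max}]$. In addition, each *live* hole $\gamma$ spreads a mass $w\,b(\gamma)$ over cells bordering it, where $b(\gamma)$ is its inradius. In *model-free* mode a hole is live until each bordering cell has been tried $u_{\max}$ times. In *oracle* mode it is live while it can be entered. Appendix A.1 gives the full definitions.

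A *size schedule* sets $w=w(|A|)$ for a positive nondecreasing function $w$ on $[1,\infty)$. The default is $w(n)=\alpha n$. We write $T$ for the number of iterations until the goal is archived. A schedule is *complete* if $T<\infty$ almost surely in every world.

**The growth profile.** A front of $\sqrt n$ small holes has mass of order $\sqrt n\,w(n)$. This motivates the definitions

$$
\Phi(n)=\int_1^n\frac{dx}{\sqrt x\,w(x)},\qquad V(s)=\sup\{n\ge1:\Phi(n)\le s\}\in[1,\infty].
$$

We run the algorithm on a clock in which each score is a firing rate. A goal at distance $d$ can need clock time of order $d$. We show that $V(s)$ is, up to constants, the largest volume the archive can reach by clock time $s$. If that volume becomes infinite first, the goal is never reached.

**Hypothesis for the lower bounds.**

> **(H)** Either the mode is model-free, $L\ge100$ and $u_{\max}\ge8$; or the mode is oracle and $L\ge L_0$, an absolute constant fixed in Lemma 8.

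## 4 The Trap Worlds

For an integer $h\ge1$, the *streets* are the cells $(x,y)$ with $x\ge0$ and with $x$ or $y$ divisible by $2h$. They surround square *tiles* of side $2h-1$. The *corridor* is $\{(-j,0):1\le j\le d\}$. The start is the origin and the goal is $(-d,0)$. Streets and corridor are free. All other cells are obstacles, except for the passages below.

**Pillars (model-free mode).** Take $h=1$, so that each tile is one obstacle cell.

```
#######.........
#######.#.#.#.#.
G......S........
#######.#.#.#.#.
#######.........
```

**Passages (oracle mode).** An oracle ignores solid tiles. We therefore take $h$ to be a large constant and dig a dead end in each tile. This *passage* is an induced path of $h^2$ cells, winding through alternate rows of the tile. Its only contact with the streets is at the *mouth*, the midpoint of the street on the tile's south side.

Call the resulting world $W(d,\infty)$. For finite $N\ge d^2$, let $Y$ be the largest multiple of $2h$ not exceeding $\sqrt N/3$. Obtain $W(d,N)$ by turning all cells with $x>Y$ or $|y|>Y$ into obstacles. For large $d$ it has at most $N$ free cells. These worlds do not depend on the schedule.

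## 5 Results

*With high probability* (w.h.p.) means with probability at least $1-Ce^{-cd}$. Appendix A restates the theorems precisely and proves them.

**Theorem 1 (Price of a schedule, informal).** *Under (H), the worst-case high-probability time for a size schedule to reach a goal at distance $d$, among worlds of at most $N\ge d^2$ free cells, is of order $d\cdot\min\{N,V(\Theta(d))\}$.*

**Theorem 2 (Completeness test, informal).** *Under (H), a size schedule is complete exactly when $\Phi(\infty)=\infty$. The default schedule fails this test, and w.h.p. it never reaches the goal of $W(d,\infty)$. Every schedule that passes needs $\Omega(\sqrt m/\log^2m)$ expected iterations, for infinitely many $m$, to enter a last chamber among $m$ explored cells.*

**Theorem 3 (Constant share, informal).** *Under (H), any adaptive weight that gives live holes at least a constant share of selections needs $e^{\Omega(d)}$ iterations in $W(d,\infty)$. If the share also stays bounded away from 1, then $e^{O(d)}$ iterations suffice in every world.*

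**Theorem 4 (Confinement, informal).** *If bonus rollouts stop at the outer boundary of the archive, then $O(d^3)$ iterations suffice w.h.p. for every weight. Once all unexplored free cells are enclosed, this variant coincides with TopoExplore.*

| Weight | Worst-case iterations, w.h.p. |
|---|---|
| $0$ (Go-Explore) | $O(d^3)$ |
| $\alpha n^\theta$, $0\le\theta<1/2$ | $\Theta\big(d^{(3-2\theta)/(1-2\theta)}\big)$ |
| $\alpha\sqrt n$ | $e^{\Theta(d)}$ |
| $\alpha n^\theta$, $\theta>1/2$ (the default is $\theta=1$) | $\infty$ |
| share of live holes kept between two constants in $(0,1)$ | $e^{\Theta(d)}$ |
| any, with confined rollouts | $O(d^3)$ |

*Table 1: Time to a goal at distance $d$, over worlds of unrestricted size, under (H).*

The proof of Lemma 7 in Carlson (2026) sums a lower bound on selection probabilities while treating the largest score as a constant. Under the default schedule that score grows with the archive. Theorem 2 shows that the statement of the lemma fails as well.

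## 6 Conclusion

A bounded cost per hole does not bound the cost of a homology bonus. Under (H), no choice of weights gives both a constant share to detected holes and subexponential worst-case time to an ordinary goal. Both become available once bonus rollouts are prevented from extending the outer boundary of the archive. Whether this confinement keeps the empirical gains of TopoExplore is a question for experiment.

## References

- O. Alves, F. Machado, S. Popov. Phase transition for the frog model. *Electron. J. Probab.* 7, 2002.
- K. Athreya, S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* 39, 1968.
- Y. Burda et al. Large-scale study of curiosity-driven learning. *ICLR*, 2019.
- J. Carlson. TopoExplore: Homology as an exploration signal. arXiv:2607.09971, 2026.
- M. Damron, J. Gold, W.-K. Lam, X. Shen. On the number and size of holes in the growing ball of first-passage percolation. arXiv:2205.09733, 2022.
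- B. Davis. Reinforced random walk. *Probab. Theory Related Fields* 84, 1990.
- A. Ecoffet et al. Go-Explore: a new approach for hard-exploration problems. arXiv:1901.10995, 2019.
- A. Ecoffet et al. First return, then explore. *Nature* 590, 2021.
- H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.
- M. Kleinbort et al. Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation. arXiv:1809.07051, 2018.
- T. Kunz, M. Stilman. Kinodynamic RRTs with fixed time step and best-input extension are not probabilistically complete. *WAFR*, 2014.
- F. Manin, É. Roldán, B. Schweinhart. Topology and local geometry of the Eden model. arXiv:2005.12349, 2020.
- P. Morere, G. Francis, T. Blau, F. Ramos. Reinforcement learning with probabilistically complete exploration. arXiv:2001.06940, 2020.
- R. Peierls. On Ising's model of ferromagnetism. *Proc. Cambridge Philos. Soc.* 32, 1936.
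- D. Richardson. Random growth in a tessellation. *Proc. Cambridge Philos. Soc.* 74, 1973.
- F. Spitzer. *Principles of Random Walk*, 2nd ed. Springer, 1976.

## A Theory

### A.1 The model

**Grid world.** Adjacency, paths and connectedness refer to the four lattice neighbours. A *king walk* may also take diagonal steps, and $\|\cdot\|$ is the maximum norm. A world is a connected set of free cells in $\mathbb Z^2$, finite or infinite, that contains the origin and a goal. The distance to the goal is measured along free paths.

**Exploration primitive.** Initially $A_0=\{0\}$. Iteration $t$ selects a cell of $A_{t-1}$ and takes $L$ independent uniform actions from it. A blocked action leaves the agent in place. Adding the visited cells gives $A_t$.

**Classes.** The *exterior* $X_t$ is the infinite component of $\mathbb Z^2\setminus A_t$. The finite components are the holes, or *classes*. They index a basis of the first homology of the archive's cubical complex, and they are recomputed after every iteration. The *rim* of a class consists of the archived cells adjacent to it. Its inradius $b(\gamma)\ge1$ is the largest lattice distance from one of its cells to the archive.

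**Gates.** Each class has a *support* within its rim, and is live when the support is nonempty.

- In oracle mode the support consists of the rim cells adjacent to a free cell of the class.
- In model-free mode it consists of the rim cells $c$ with $u(c,\gamma)<u_{\max}$. The counter starts at zero and increases by one whenever $c$ is selected while in the support.

When a class shrinks or splits, its parts inherit its counters. This convention is used only for the count in Lemma 3, and Theorem 1(ii) does not depend on it.

**Selection.** Each archived cell has a *base entry* of mass in $[1,s_{\max}]$. Each live class divides the mass $w\,b(\gamma)$ among *bonus entries* $(c,\gamma)$, with $c$ in its support. An entry is drawn in proportion to its mass, and its cell is selected. The base masses and the division may depend on the history in any way, which covers the formulas of Carlson (2026) and any bounded local term. The *share* $\delta_t$ is the conditional probability of a bonus draw. Go-Explore has no bonus entries.

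**Constants.** Positive constants $c,C$ may change from line to line. They depend only on $L$, $u_{\max}$, $s_{\max}$, $w(1)$ and any stated bounds on $\delta_t$.

### A.2 Pioneers and tiles

**Pioneers.** A *pioneer of iteration $t$* is a cell of $A_t\cap X_{t-1}$. The origin is the pioneer of iteration 0. We use three facts.

- **(F1)** An archived cell adjacent to the exterior is a pioneer. Indeed the exterior only shrinks, so the cell was exterior until it was archived.
- **(F2)** For each cell $p$ of a class, some closed king walk of pioneers has nonzero winding number about $p$. By (F1), every path from $p$ to infinity meets a pioneer. Now apply the duality of the square and king lattices: a finite set that avoids $p$ and meets all such paths contains a king circuit around $p$ (Kesten, 1982, Chapter 2).
- **(F3)** The winding number of a closed king walk is constant along any path that avoids its cells. In particular, a walk in the archive has winding number zero about every exterior cell.

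**Tiles.** Let $\mathbb H=\mathbb Z_{\ge0}\times\mathbb Z$. Identify $(i,j)\in\mathbb H$ with the tile whose south-west street corner is $(2h(L+i),2hj)$. Such a tile is *usable* if it is at distance at least $2hL$ from the cells removed in forming $W(d,N)$.

A tile is *ringed* when all street cells adjacent to it are archived. Its unarchived cells then lie in classes contained in the tile. A ringed tile is *live* if one of these classes is live. Once it stops being live, it never revives.

An ordered pair $(P,P')$ of neighbouring tiles *fails* if, after some iteration, $P$ is ringed and not live while $P'$ is not ringed. Otherwise the pair is *sound*.

### A.3 Machinery

**The clock.** Before each iteration, wait an exponential time whose rate is the total mass of all entries. Each entry then fires at a rate equal to its mass, and the law of the sequence of iterations is unchanged. Write $A(s)$ for the archive at clock time $s$, and $\zeta\le\infty$ for the sum of all waiting times. Let $s_{\rm goal}$ be the clock time at which the goal is archived, or $\infty$ if it never is. If $\zeta<s_{\rm goal}$, then $T=\infty$.

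We compare draws whose rate is bounded above or below with Poisson processes. For a Poisson or binomial variable $Z$ of mean $\mu$, we use $\Pr(Z\le\mu/2)\le e^{-\mu/8}$ and $\Pr(Z\ge2\mu)\le e^{-\mu/3}$.

**Lemma 1 (Sums of waiting times).** *Suppose nonnegative variables $\xi_k$ satisfy $\Pr(\xi_k>a_ky\mid\xi_0,\dots,\xi_{k-1})\le Be^{-y}$ for all $y\ge0$, with deterministic $0<a_k\le a$. Then*

$$\Pr\Big(\sum_k\xi_k>2B\sum_ka_k+y\Big)\le e^{-y/(2a)}.$$

*Proof.* Integrating the tail bounds the conditional mean of $e^{\xi_k/(2a)}$ by $1+Ba_k/a\le e^{Ba_k/a}$. Multiply these bounds and apply Markov's inequality. Infinite sums follow by monotone convergence. ∎

**Lemma 2 (The goal on the clock).** *For any weights:*

*(i) Fix a connected set of at most $j$ free cells containing the origin. The probability that $\zeta>8j$ and the set is not archived by time $8j$ is at most $e^{-j/4}$.*

*(ii) In $W(d,N)$, w.h.p. $s_{\rm goal}>c_0d$, where $c_0=1/(4L^2s_{\max})$.*

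*Proof.* (i) Until the set is archived, one of its archived cells has an unarchived neighbour in the set. The base entry of that cell fires at rate at least 1, and the first action reaches the neighbour with probability $1/4$. Compare with a Poisson variable of mean $2j$.

(ii) Every unarchived neighbour of an archived corridor cell is exterior, so corridor cells have no bonus entries. Once the first $L$ corridor cells are archived, only a rollout from one of the $L$ deepest archived corridor cells can go deeper. These fire at total rate at most $Ls_{\max}$. Each rollout gains at most $L$ cells, so at least $d/L-2$ such firings are needed. Compare with a Poisson variable of mean $d/(4L)$. ∎

In model-free mode, call every bonus draw *productive*. In oracle mode, call a draw of $(c,\gamma)$ productive if its first action enters $\gamma$. In either mode, a bonus draw is productive with conditional probability at least $1/4$.

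**Lemma 3 (Bonus draws are paid for by cells).** *The first $t$ iterations contain at most $K_0|A_t|$ productive draws, where $K_0=4u_{\max}$ in model-free mode and $K_0=1$ in oracle mode. Almost surely, $\zeta<\infty$ implies $|A_t|\to\infty$.*

*Proof.* In oracle mode each productive draw archives a new cell. In model-free mode, charge a draw of $(c,\gamma)$ to a pair $(c,p)$ with $p\in\gamma$ adjacent to $c$. The draw raises the counter of $c$ for the class containing $p$. By inheritance, each pair is charged at most $u_{\max}$ times.

If the archive stays bounded, there are therefore almost surely finitely many bonus draws. Base draws then have bounded rate, so $\zeta=\infty$. ∎

A large class can put a large mass on a single cell, so firing rates alone do not limit the speed of the archive. The next lemma deals with this deterministically. Fix an integer $\rho$ with

$$\rho+1>L+(2L+1)\log_2(8\rho+8).\tag{1}$$

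A class is *wide* if its diameter in $\|\cdot\|$ exceeds $2\rho+2$. An iteration is *slow* if its selected cell is on the rim of no wide class. Iteration 0 counts as slow.

**Lemma 4 (Pioneers stay near slow iterations).** *Every pioneer $x$ of an iteration $t^*$ is within distance $\rho$ of a pioneer of some slow iteration $t\le t^*$.*

*Proof.* Suppose not. Let $Q$ and $Q^+$ be the boxes of radii $\rho$ and $\rho+1$ about $x$. The *frame* $Q^+\setminus Q$ has $8\rho+8$ cells. The *depth* of $y\in Q^+$ is $\rho+1-\|y-x\|$.

Define increasing sets $S_t\subseteq A_t$, starting from $S_{-1}=\emptyset$. A *piece* of a set $S$ is a king-connected component of $S\cap Q^+$. To obtain $S_t$, first add $A_t\setminus Q$ to $S_{t-1}$. Then, as long as two different pieces are joined by a king walk of at most $2L+1$ steps in $A_t\cap Q^+$, add the cells of such a walk.

*Claim 1. Each piece $K$ contains $f(K)\ge1$ frame cells and has depth at most $(2L+1)\log_2f(K)$.*

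Adding frame cells preserves this. Suppose a walk joins $K_1$ and $K_2$, with $f(K_1)\le f(K_2)$. Its cells have depth at most $(2L+1)(\log_2f(K_1)+1)$, and the merged piece has at least $2f(K_1)$ frame cells. This proves the claim.

*Claim 2. For $t\le t^*$, each pioneer in $Q\cap A_t$ is joined to $S_t$ by a path of at most $L$ steps in $A_t\cap Q^+$.*

We use induction on $t$. The case $t=0$ is empty because $0\notin Q$. Let $y\in Q$ be a pioneer of iteration $t$. This iteration is not slow, so its selected cell is adjacent to a cell $p'$ of a wide class $\gamma$ of $A_{t-1}$. Choose $p\in\gamma\setminus Q^+$. By (F2), some closed king walk $z$ of pioneers in $A_{t-1}$ winds around $p$.

For each cell $u$ of $z$, let $\pi_u$ be the path to $S_{t-1}$ given by induction, or the trivial path if $u\notin Q$. Insert $\pi_u$ and its reversal into $z$ at $u$. This does not change the winding number.

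Consider a step $uu'$ of $z$ with an end in $Q$. The walk $\pi_u^{-1},uu',\pi_{u'}$ lies in $A_{t-1}\cap Q^+$ and has at most $2L+1$ steps. Its ends therefore lie in the same piece of $S_{t-1}$. Replace it by a king walk in that piece. Both walks lie in a square that misses $p$, so the winding number about $p$ is again unchanged. Steps with no end in $Q$ already lie in $S_{t-1}$.

We obtain a closed king walk $z'$ in $S_{t-1}$ that winds around $p$. By (F3) it winds around $p'$ and not around $y\in X_{t-1}$. Hence the rollout meets $z'$ on its way to $y$. Trace the rollout backwards from $y$ until it first meets $S_{t-1}$ or the frame. This gives the required path and proves the claim.

Apply both claims to $x$, which has depth $\rho+1$. The result contradicts (1). ∎

**Lemma 5 (Growth ceiling).** *Suppose each class has mass at most $w(|A|)\,b(\gamma)$ for a size schedule $w$. In any world and for any integer $j\ge1$, with probability at least $1-2e^{-j}$,*

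$$|A(s)|\le V(C(s+j))\qquad\text{for all }s<\zeta.$$

*Proof.* Change time to $\tau(s)=\int_0^sw(|A(s')|)\,ds'$. A cell lies on at most four rims, and a class that is not wide has inradius at most $2\rho+3$. In the new time, slow iterations from a given cell therefore occur at rate at most

$$\lambda=s_{\max}/w(1)+4(2\rho+3).$$

Let $y$ be an archived cell of largest norm. It is a pioneer by (F1). Lemma 4 gives a slow iteration with a pioneer within $\rho$ of $y$. Unless this is iteration 0, consider the cell from which its rollout first stepped into the exterior. By (F1), that cell is a pioneer of a strictly earlier iteration. Repeat the argument from it.

Put $D=\rho+2L$ and $x_0=0$. We obtain a *chain*: slow iterations, in chronological order, from cells $x_1,\dots,x_k$ with $\|x_i-x_{i-1}\|\le D$. Moreover $\|y\|\le(k+1)D$.

There are at most $M^k$ such sequences of cells, where $M=(2D+1)^2$. Each is realised by time $\tau$ with probability at most $(\lambda\tau)^k/k!$. So a chain of length $k$ is completed by time $k/(e^2M\lambda)$ with probability at most $e^{-k}$.

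Sum over $k\ge j$. With probability at least $1-2e^{-j}$, for every $\tau$, all chains completed by time $\tau$ have length at most $j+e^2M\lambda\tau$. On this event $|A|\le v^2(\tau+j)^2$ throughout, for a constant $v\ge1$. Returning to the original clock,

$$
s\ \ge\ \int_0^{\tau(s)}\frac{du}{w(v^2(u+j)^2)}\ \ge\ \frac{\Phi(|A(s)|)-\Phi(v^2j^2)}{2v}.
$$

Since $\Phi(v^2j^2)\le2vj/w(1)$, the lemma follows. ∎

The remaining lemmas show that a tile usually rings its neighbours before it is retired. They hold for every rule that selects cells on the basis of the past.

**Lemma 6 (Pillars).** *In the pillar world, let $e$ be the street cell between neighbouring usable tiles $P$ and $P'$. Eight independent rollouts of length 100 from $e$ together visit all four cells adjacent to $P'$ with probability greater than $0.69$.*

*Proof.* Regard junctions as the vertices of a square lattice and the other street cells as its edges. A *round* takes the walk from an edge to a uniform endpoint, and then to a uniform edge at that endpoint. Rounds last $1+\mathrm{Geom}(1/2)$ steps, independently of each other and of the route. By Hoeffding's inequality, 25 rounds fit into 100 steps with probability

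$$\Pr(\mathrm{Bin}(75,\tfrac12)\ge25)\ge1-e^{-2(13.5)^2/75}>0.99.$$

Let $\Pi$ be the transition matrix of one round. Let $q$ be that of the lazy walk on junctions, with Fourier symbol $\phi(\vartheta)=\frac12+\frac14(\cos\vartheta_1+\cos\vartheta_2)$. For $i\ge1$,

$$\Pi^i(e,f)=\tfrac18\sum_{x\in e,\,y\in f}q^{i-1}(x,y),\qquad \Pi^i(f,f)=\tfrac12q^i(0,0).$$

Since $\phi\ge\max\{0,1-|\vartheta|^2/8\}$, Fourier inversion gives $q^i(0,0)\ge2/(\pi(i+1))$. Put $G=\sum_{i=0}^{25}\Pi^i$. Using $\Pi(f,f)=1/4$,

$$G(f,f)\ge1+\frac14+\frac1\pi\sum_{i=2}^{25}\frac1{i+1}>1.99.$$

For $f\ne e$, let $g$ be the indicator of the endpoints of $e$ minus that of the endpoints of $f$. Then

$$\Pi^i(f,f)-\Pi^i(e,f)=\tfrac1{16}\langle g,q^{i-1}g\rangle\ge0.$$

Summing over all $i\ge1$ and using $\sum_xg(x)=0$ gives

$$G(f,f)-G(e,f)\le1-\tfrac18\sum_{x,y}g(x)g(y)\,\mathfrak a(x-y).$$

Here $\mathfrak a$ is the potential kernel of planar simple random walk, which has $\mathfrak a(0,0)=0$, $\mathfrak a(1,0)=1$ and $\mathfrak a(1,1)=4/\pi$ (Spitzer, 1976, §15). The right side equals $1+1/\pi$ for the two sides of $P'$ perpendicular to $e$, and $1+2/\pi$ for the opposite side.

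The probability of hitting $f$ within 25 rounds is at least $G(e,f)/G(f,f)$. So one rollout hits a given perpendicular side with probability at least $0.99(1-1.319/1.99)>0.33$. It hits the opposite side with probability at least $0.99(1-1.637/1.99)>0.17$. Eight rollouts miss some side with probability at most $2(0.67)^8+(0.83)^8<0.31$. ∎

An oracle guarantees no fixed number of attempts. A passage might even be filled by rollouts that started elsewhere and end inside it. We control this with a supermartingale.

The *tour* of a tile $P$ is the street circuit around the cross formed by $P$ and its four neighbours. Call $P$ *bad* if, after some iteration, its passage is fully archived and its tour is not. If $P$ is ringed and its tour is archived, then its four neighbours are ringed. Hence a pair $(P,P')$ can fail only if $P$ is bad.

**Lemma 7 (Passages).** *There is an absolute constant $\eta>0$ with the following property. Let $h>26$, and let $L$ be sufficiently large in terms of $h$. Any $k$ usable tiles whose indices are congruent modulo 5 in both coordinates are all bad with probability at most $(26/h)^{\eta k}$.*

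*Proof.* **Moves.** A *node* is a street cell with both coordinates divisible by $h$. From each node that we use, two, three or four disjoint paths of length $h$ leave. A *move* is the walk from a node until it reaches the far end of one of these paths.

By symmetry, the path chosen is uniform and independent of the duration. Let $\sigma$ be the duration when there are two paths. Additional paths only shorten the holding times at the node, so every move lasts stochastically at most $\sigma$. Write $\sigma_1,\sigma_2,\dots$ for independent copies. Going from the mouth of $P$ to its south-east corner, and then clockwise around the tour, takes 25 prescribed moves.

**Trials.** A *trial* of $P$ starts whenever the agent is at its mouth or in its passage and no trial of $P$ is running. It runs until the agent reaches a southern corner of $P$. If that is the south-east corner, the trial continues until a move departs from the clockwise tour or the tour is completed. In the latter case it *succeeds*. The end of the rollout also ends a trial.

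After its first arrival at a corner, a trial cannot enter the passage of $P$. So a trial that does not start at the mouth starts a rollout. Trials stay within distance $4h$ of the centre of their tile, and the centres of our tiles are at least $10h$ apart. Trials of different tiles therefore never overlap.

**One trial.** Condition on the history at the start of a trial, and let $\ell$ steps remain in the rollout. Put $a=\Pr(\sigma_1+\dots+\sigma_{25}\le\ell)$ if the trial starts at the mouth, and $a=1$ otherwise. With $\kappa=4^{-25}/2$,

$$\Pr(\text{success})\ge\kappa a.\tag{2}$$

From the mouth, this follows by prescribing the 25 moves. From inside the passage we have $\ell=L$. We take $L$ so large that, from any passage cell, the time to reach the mouth plus $\sigma_1+\dots+\sigma_{25}$ is at most $L$ with probability at least $1/2$.

Measure depth along the passage from the mouth. Let $J$ be the larger of $26h$ and the greatest archived depth, and let $J'$ be its value after the trial. We claim that

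$$\Pr(J'\ge j)\le2aJ/j\qquad\text{for integers }J<j\le h^2.\tag{3}$$

From depth $i\le J$, a walk with no time limit reaches depth $j$ before a southern corner with probability

$$\frac{i+h/2}{j+h/2}\le\frac{2J}{j}.$$

This is gambler's ruin, with the two street paths from the mouth acting in parallel. It proves (3) for a trial that starts inside the passage.

A trial from the mouth must first reach depth $26h$ within $\ell$ steps. For each $i=1,\dots,25$, between its first visits to depths $ih$ and $(i+1)h$, the walk must move a distance $h$ from depth $ih$. These times are independent copies of $\sigma$. Reaching depth $26h$ in time thus has probability at most $a$, and the strong Markov property gives (3).

**The supermartingale.** Take $\eta=\kappa/4$. By (3),

$$\mathbb E\big[(J'/J)^\eta\big]\le1+\int_1^\infty\eta x^{\eta-1}\,\frac{2a}{x}\,dx=1+\frac{2a\eta}{1-\eta}\le1+\kappa a.$$

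Since $J'\ge J$, (2) now gives $\mathbb E[(J')^\eta\,\mathbf 1\{\text{the trial does not succeed}\}]\le J^\eta$.

Let $Z_P=J^\eta\,\mathbf 1\{\text{no trial of }P\text{ has succeeded}\}$, and freeze it once a trial ends with $Z_P=h^{2\eta}$. It changes only during trials of $P$. The product of the $k$ variables $Z_P$, observed at the ends of successive trials, is therefore a nonnegative supermartingale. It starts at $(26h)^{\eta k}$, and it reaches $h^{2\eta k}$ if all $k$ tiles are bad. The maximal inequality completes the proof. ∎

The *seed* of length $r$ is the row of tiles $\{(i,0):0\le i<r\}$. For a finite connected set $\mathcal C\subset\mathbb H$ containing the seed, let $\partial\mathcal C$ be the set of neighbouring pairs $(P,P')$ with $P\in\mathcal C$ and $P'$ in the infinite component of $\mathbb H\setminus\mathcal C$. Each row and each column meeting $\mathcal C$ contributes a pair, so

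$$|\partial\mathcal C|\ge\max\{r,\sqrt{|\mathcal C|}\}.\tag{4}$$

**Lemma 8 (The front survives).** *There are absolute constants $h$, $L_0$ (for oracle mode) and $\beta\in(0,1)$ such that, under (H), the following event $\mathcal E_r$ has probability at least $1-Ce^{-cr}$. For every such $\mathcal C$ whose tiles and their neighbours in $\mathbb H$ are usable, at least $\beta|\partial\mathcal C|$ pairs of $\partial\mathcal C$ are sound.*

*Proof.* Fix a possible boundary of $n$ pairs. We first show that fewer than $\beta n$ of them are sound with probability at most $0.32^n$.

In model-free mode, sample in advance an independent list of action sequences for each cell, to be used at its successive selections. If $(P,P')$ fails, the cell between the two tiles has been selected at least eight times while $P'$ is not ringed. So the first eight rollouts from that cell miss a side of $P'$. These events are independent over the $n$ pairs, and each has probability below $0.31$ by Lemma 6. The probability in question is at most

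$$\sum_{i\le\beta n}\binom ni\,0.31^{(1-\beta)n},$$

which is at most $0.32^n$ for a sufficiently small $\beta\le1/200$.

In oracle mode, the pairs have at least $n/4$ distinct first tiles. Some $k\ge n/100$ of these are congruent modulo 5. If fewer than $n/200$ pairs are sound, at least half of those $k$ tiles are bad. By Lemma 7, this has probability at most $\big(2(26/h)^{\eta/2}\big)^k$. Choose $h$ with $2(26/h)^{\eta/2}\le4^{-100}$, and then $L_0\ge100$ as Lemma 7 requires. The bound is then at most $4^{-n}$.

It remains to count boundaries. The set $\partial\mathcal C$ is a minimal edge cut of $\mathbb H$. Its dual edges form a self-avoiding path whose ends lie on the border of the half-plane, one on each side of tile $(0,0)$. There are at most $n3^n$ such paths of length $n$, and each determines its ordered pairs. By (4), $\mathcal E_r$ fails with probability at most $\sum_{n\ge r}n(0.96)^n$. ∎

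### A.4 Theorem 1: the price of a schedule

**Theorem 1 (restated).** *Let $w$ be a size schedule.*

*(i) In either mode, for any $L,u_{\max}\ge1$, in any world with at most $N\le\infty$ free cells and a goal at distance at most $d$, w.h.p.*

$$T\le Cd\min\{N,V(Cd)\}.$$

*Go-Explore satisfies $T\le Cd\min\{N,d^2\}$ w.h.p., and $\mathbb E\,T\le Cd^3$.*

*(ii) Under (H), for all sufficiently large $d$ and all $d^2\le N\le\infty$, in $W(d,N)$, w.h.p.*

$$T\ge cd\min\{N,V(cd)\}.$$

*Proof.* (i) Put $s_1=8(d+1)$. By Lemma 5, w.h.p. the archive has at most $n=\min\{N,V(Cd)\}$ cells at all times $s\le s_1$ before $\zeta$. We may assume $n<\infty$. Then $\zeta>s_1$ by Lemma 3, and w.h.p. $s_{\rm goal}\le s_1$ by Lemma 2(i).

While $|A|\le n$, base draws have total rate at most $s_{\max}n$. So w.h.p. there are at most $2s_{\max}ns_1$ of them by time $s_1$. If there were $\lceil8(K_0n+d)\rceil$ bonus draws, then outside an event of probability $e^{-d/4}$ more than $K_0n$ of them would be productive, contradicting Lemma 3. Adding the two counts gives $T\le Cdn$.

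For Go-Explore, apply Lemma 5 with $w\equiv1$, for which $V(s)=(1+s/2)^2$. Using the resulting bound with every $j\ge d$ in place of $d$ gives $\Pr(T>Cj^3)\le Ce^{-cj}$. Hence $\mathbb E\,T\le Cd^3$.

(ii) Let $\varepsilon>0$ be a small constant, to be chosen below. The constants $C_1,C_2,C_3$ will not depend on it. Put

$$r=\lceil\varepsilon d\rceil,\qquad n=\min\{\varepsilon N,V(\varepsilon d)\},\qquad n_k=(1+\beta k/24)^2.$$

**The seed.** The streets around the seed, joined to the origin, form a connected set of at most $C_1r$ cells. By Lemma 2(i), w.h.p. either $\zeta\le8C_1r$ or the seed is ringed by time $8C_1r$.

**Stages.** When the seed is ringed, begin stage 0 with $\mathcal C_0$ equal to the seed. Stage $k$ starts with a connected set $\mathcal C_k$ of ringed tiles. It ends as soon as at most $\frac\beta2|\partial\mathcal C_k|$ pairs of $\partial\mathcal C_k$ have a live first tile. Then $\mathcal C_{k+1}$ is $\mathcal C_k$ together with its ringed neighbours in $\mathbb H$.

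We run only the stages with $n_k<n$. We stop early if $|\mathcal C_k|<n_k$ or if time $\zeta$ is reached. The stages involve tiles within $r+24\sqrt{\varepsilon N}/\beta+1$ steps of $(0,0)$ in $\mathbb H$. Since $N\ge d^2$, these tiles are usable when $\varepsilon$ is small and $d$ is large.

On $\mathcal E_r$, at the end of stage $k$, at least $\frac\beta2|\partial\mathcal C_k|$ pairs are sound and have a first tile that is not live. Their second tiles are ringed, and each such tile occurs in at most four pairs. By (4),

$$|\mathcal C_{k+1}|\ge|\mathcal C_k|+\tfrac\beta8\sqrt{|\mathcal C_k|}\ge\big(\sqrt{|\mathcal C_k|}+\beta/24\big)^2.$$

So on $\mathcal E_r$ we always have $|\mathcal C_k|\ge n_k$.

**Durations.** During stage $k$ we have $|A|\ge|\mathcal C_k|\ge n_k$. Each live tile therefore receives productive draws at rate at least $w(n_k)/4$. It stops being live after at most $K$ of them, where $K=4u_{\max}$ for a pillar and $K=h^2$ for a passage.

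Put $a_k=8/w(n_k)$. Given the history at the start of the stage, the probability that the stage is still running and a given tile of $\mathcal C_k$ is still live after time $a_ky$ is at most

$$\Pr(\mathrm{Gamma}(K,1)>2y)\le2^Ke^{-y}.$$

Let $\xi_k$ be the duration of the stage, cut off at $\zeta$, and zero if the stage is not run. Markov's inequality, applied to the fraction of pairs with a live first tile, gives

$$\Pr(\xi_k>a_ky\mid\text{history})\le(2^{K+1}/\beta)\,e^{-y}.$$

Every $k$ with $n_k<n$ has $\Phi(n_k)\le\varepsilon d$. Comparing the sum with an integral,

$$\sum_{k:\,n_k<n}a_k\le\frac8{w(1)}+\frac{96}\beta\,\varepsilon d.$$

By Lemma 1 with $y=\varepsilon d$, the stages w.h.p. last at most $C_2(1+\varepsilon d)$ in total. Including the seed, the time used is at most $C_3(1+\varepsilon d)$. Choose $\varepsilon$ so that this is at most $c_0d/2$ for large $d$.

**The race.** We have shown that w.h.p. either $\zeta\le c_0d/2$ or $|A(c_0d/2)|\ge n$. When $n=\infty$, only the first is possible. By Lemma 2(ii), w.h.p. also $s_{\rm goal}>c_0d$.

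If $\zeta\le c_0d$, then $T=\infty$. Otherwise base draws occur at rate at least $n$ throughout $[c_0d/2,c_0d]$. Outside an event of probability $e^{-cd}$, at least $c_0dn/4$ of them then occur before the goal is reached. ∎

### A.5 Theorem 2: the completeness test

**Theorem 2 (restated).** *Let $w$ be a size schedule.*

*(i) Suppose (H) holds and $\Phi(\infty)<\infty$, as is the case for $w(n)=\alpha n$. For large $d$, w.h.p. $T=\infty$ in $W(d,\infty)$. For each finite $N\ge d^2$, w.h.p. $T\ge cdN$ in $W(d,N)$.*

*(ii) If $\Phi(\infty)=\infty$, the schedule is complete.*

*(iii) If $\Phi(\infty)=\infty$, the following holds for infinitely many $m$. Suppose the archive has $m$ cells and a single class $\gamma$, which contains all remaining free cells. Then entering $\gamma$ takes at least $c_\gamma\sqrt m/\log^2m$ expected iterations. The constant $c_\gamma>0$ may depend on the shape of $\gamma$, but not on $m$.*

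*Proof.* (i) We have $V(cd)=\infty$ once $cd\ge\Phi(\infty)$, so Theorem 1(ii) gives both statements. For $w(n)=\alpha n$, $\Phi(\infty)=2/\alpha$.

(ii) Now $V$ is finite everywhere. For a fixed world, Theorem 1(i) gives $\Pr(T=\infty)\le Ce^{-cd}$ for every $d$ at least the distance to the goal. Let $d\to\infty$.

(iii) The archive does not change before entry, and its total mass is at least $m$. Entry requires a bonus draw or a base draw within $L$ steps of $\gamma$. These entries have total mass at most $C_\gamma(1+w(m))$. The expected time is therefore at least $m/(C_\gamma(1+w(m)))$. Finally, $w(m)<\sqrt m\log^2m$ for infinitely many integers $m$, since otherwise monotonicity would give $\Phi(\infty)<\infty$. ∎

The exponent $1/2$ in (iii) is attained. The schedule $w(n)=\sqrt n$ is complete, and in oracle mode it enters $\gamma$ with probability $\Omega(m^{-1/2})$ per iteration.

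### A.6 Theorem 3: constant share

The separation theorem of Carlson (2026) allows any weights that keep the share bounded below. One might hope to avoid the trap by also capping the share, for instance at one half.

**Theorem 3 (restated).** *Let the weights depend on the history in any way.*

*(i) Suppose (H) holds and $\delta_t\ge\delta>0$ whenever some class is live. For large $d$, in $W(d,\infty)$, w.h.p. $T\ge e^{cd}$.*

*(ii) Suppose $\delta_t\le\delta'<1$ always. In any world with a goal at distance at most $d$, w.h.p. $T\le e^{Cd}$.*

*Proof.* (i) Take $r=\lceil\varepsilon d\rceil$ and wait for the seed to be ringed, as in Appendix A.4. On $\mathcal E_r$, some class is live at every later iteration. To see this, let $\mathcal C$ be the component of ringed tiles in $\mathbb H$ that contains the seed. Its boundary has a sound pair. The second tile of that pair is not ringed, so the first is live.

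While some class is live, bonus draws occur at rate at least $\delta|A|$. By Lemma 3, after $i$ productive draws the next one comes at rate at least $\frac\delta4\max\{1,i/K_0\}$.

Apply Lemma 1 to the waits for the first $\lceil e^{\varepsilon d}\rceil$ productive draws after the seed is ringed, stopping at $\zeta$ or when no class is live. The corresponding numbers $a_i=\frac4\delta\min\{1,K_0/i\}$, with $a_0=4/\delta$, sum to $O(1+\varepsilon d)$. For small $\varepsilon$, it follows that w.h.p. either $\zeta\le c_0d$ or at least $e^{\varepsilon d}$ iterations occur by time $c_0d$. Lemma 2(ii) completes the proof.

(ii) After $t$ iterations the total mass is at most $s_{\max}(1+Lt)/(1-\delta')$. By comparison with a linear birth process, $\zeta=\infty$ and the expected number of iterations by time $s$ is at most $e^{Cs}$. Apply Markov's inequality at $s=8(d+1)$, together with Lemma 2(i). ∎

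### A.7 Theorem 4: confinement

*Confined* TopoExplore makes one change. If iteration $t$ is a bonus draw and its rollout steps into $X_{t-1}$, the rollout ends and that cell is not archived.

**Theorem 4 (restated).** *In either mode, for any weights, in any world with at most $N\le\infty$ free cells and a goal at distance at most $d$, confined TopoExplore has $T\le Cd\min\{N,d^2\}$ w.h.p. From any state with no free exterior cell, it coincides with TopoExplore.*

*Proof.* Every pioneer other than the origin now comes from a base draw. The chain argument of Lemma 5 therefore applies with base draws in place of slow iterations, $\rho=0$, $\tau=s$ and $\lambda=s_{\max}$. It gives $|A(s)|\le C(s+d)^2$ for all $s<\zeta$, w.h.p.

Lemma 2(i) uses only base draws, and Lemma 3 is unaffected by the change. The proof of Theorem 1(i) thus applies with $n=\min\{N,Cd^2\}$. If no free cell is exterior, no rollout can enter the exterior, which proves the last assertion. ∎

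The separation theorem of Carlson (2026) starts from a state with no free exterior cell, so it carries over to the confined method unchanged.

### A.8 What is not claimed

These are worst-case bounds, asymptotic in $d$. The constants are not optimised, and the constant $L_0$ for oracle mode is very large. We prove no lower bound on $T$ outside (H).

Failure to ever reach the goal requires an unbounded world. Eventual coverage of finite worlds is unaffected, and our results contradict neither the three main theorems of Carlson (2026) nor its experiments.

The pillar trap concerns the model-free rule as defined in that paper's method and theory sections. Its TopoGym implementation uses observations to withhold the bonus from solid obstacles. The passage trap shows that ignoring solid obstacles is not enough in general, but we make no claim about that implementation at its experimental settings.
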